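# A Short Proof of Location Consistency for Variational Change Point Detection

Claude

*Autonomous unpublished manuscript*

**Abstract.** The source manuscript [S] fits more change points than the data contain. Its Theorem 1 gives the rates at which the fitted locations concentrate on the true ones. Its proof evaluates the forward and backward messages by two inductions, each with several cases. The proof below evaluates no message. Kolmogorov's inequality gives one bound on the joint density, which contains all the exponential rates. A geometric series then gives the polynomial rates.

The original statement needs two corrections. Its sampling assumption A2 is self-contradictory, so I replace it by roughly uniform sampling. Its conclusion is also false in one boundary case, which concerns the endpoint $T$ rather than a true change point. All the other stated rates are proved, most in a stronger form. Section D justifies both corrections.

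## A Preliminary

### A.1 Related Change Point Results

**The source theorem:** I take the statement from the closing displays of Appendix C of [S]. As in that appendix, it concerns the location update computed from the initial block estimates. I know of no other proof, and no result of [S] is used here.

**Minimum contrast:** Splitting a criterion into a deterministic contrast and a fluctuation controlled by a maximal inequality is classical. So is bounding that contrast linearly in the location error. See Lavielle (1999) and Lavielle & Moulines (2000). Theorem 2 combines these ideas with the lower bound on a normalizing constant familiar from Schwartz (1965).

**Overfitted models:** Rousseau & Mengersen (2011) show that the prior governs the surplus components of a mixture. Gassiat & Rousseau (2014) study overfitted hidden Markov models. Theorem 3 is an elementary instance of the same principle.

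**Bayesian localization:** Berlind, Cappello & Madrid Padilla (2025) obtain nearly optimal localization for single change point models, which they combine variationally. Their model differs from the one considered here.

### A.2 A Maximal Inequality

The only probabilistic theorem needed is Kolmogorov's inequality. For independent centered real random variables $\xi_l$ with finite variances, and $x>0$,

$$\Pr\Big(\max_{n\le N}|\xi_1+\dots+\xi_n|\ge x\Big)\le x^{-2}\sum_{l\le N}\operatorname{Var}\xi_l .$$

Throughout, $N$ is large, and $c,C$ are positive constants independent of $N$ that may change between lines. The symbol $O_p$ refers to the randomness of the data.

## B Normal Mean-Variance Shift Model

Observations $y_1,\dots,y_N\in\mathbb R^D$ are taken at deterministic times $s_1\le\dots\le s_N$ in $(0,T]$. For an interval $I$, put

$$\nu(I)=\#\{l:s_l\in I\},\qquad \Phi(I)=\sum_{s_l\in I}\phi(y_l),\qquad \phi(y)=(1,y,yy^\top).$$

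A nondegenerate Gaussian density $g$ satisfies $\ln g=\eta(g)\cdot\phi$, where $\eta(g)$ is a smooth function of the moment vector $\mathbb E_g\phi$.

The algorithm cuts $(0,T]$ into $M$ equal blocks $B_1,\dots,B_M$. To block $i$ it fits the Gaussian $\hat g_i$ with moment vector $\Phi(B_i)/\nu(B_i)$. A segmentation $0=t_0\le t_1\le\dots\le t_M=T$ assigns the *label* $i$ to $(t_{i-1},t_i]$. Its log-likelihood is

$$L(t)=\sum_{i=1}^M\eta(\hat g_i)\cdot\Phi(t_{i-1},t_i].$$

The source uses discrete locations in its algorithm and continuous ones in its analysis. To cover both, let $\lambda$ be the uniform probability measure on any one of the candidate sets

$$[0,T],\qquad \{0,T/N,2T/N,\dots,T\},\qquad \{0,1,\dots,T\}.$$

I call the last the *stamp grid*. When it is used, $T$ and the true change points are integers.

For $1\le i<M$, the transition from $t_{i-1}$ to $t_i\ge t_{i-1}$ has weight $N^{(t_{i-1}-T)/T}$, as in the message computations of [S]. The forward message at $t_i$ integrates out the earlier coordinates, and the backward message integrates out the later ones. Their normalized product is therefore the $i$th marginal of the law $Q$ with density

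$$q(t)=Z^{-1}\,N^{(t_1+\dots+t_{M-2})/T}\,e^{L(t)} \tag{1}$$

on ordered vectors, with respect to $\lambda^{\otimes(M-1)}$. I call the power of $N$ in (1) the *prior weight*.

## C Proof of Theorem 1

The assumptions are numbered as in [S].

**A1:** The change points are $0=T_0<T_1<\dots<T_{K+1}=T$, with $K\ge1$. The observations are independent. Those in regime $k$, the interval $(T_{k-1},T_k]$, have a nondegenerate Gaussian density $f_k$, and $f_k\ne f_{k+1}$.

**A2 (corrected):** Every interval $I\subseteq[0,T]$ satisfies
$$cN|I|-\sqrt N\le\nu(I)\le CN|I|+\sqrt N .$$
Equally spaced observations are an example.

**A3:** For $1\le k\le K$, the point $T_k$ is interior to block $B_{M_k}$. Put $M_0=0$ and $M_{K+1}=M$. The indices $M_1,\dots,M_K$ are *junction* indices, and the other indices in $\{1,\dots,M-1\}$ are *non-junction* indices. As the proof in [S] also requires, each regime contains a whole block.

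**A4:** The transition weights are those of Section B. The numbers $D,K,M,T_k$ and the densities $f_k$ are fixed.

**Theorem 1.** *Assume A1–A4, and let $M_{k-1}<i\le M_k$ with $i<M$. Put $J_i=\{T_k\}$ if $i$ is a junction index, and $J_i=[T_{k-1},T_k]$ otherwise.*

*(a) For every fixed $\varepsilon>0$,*
$$Q\big(\operatorname{dist}(t_i,J_i)\ge\varepsilon\big)=O_p(e^{-c\varepsilon N}).$$

*(b) If $i$ is a non-junction index and $k\le K$, then for fixed $m\in[T_{k-1},T_k)$,*
$$Q(t_i\le m)=O_p\big(N^{(i-M_{k-1})(m-T_k)/T}\big).$$

*(c) If $k=K+1$ and this last regime has at least two non-junction indices, then for fixed $m\in[T_K,T)$,*
$$Q(t_i=m)=O_p\big(N^{(m-T)/T}\big),\qquad Q(t_i\le m)=O_p\big(N^{(m-T)/T}\ln N\big).$$

We have $\operatorname{dist}(m,J_i)<T$ and $i-M_{k-1}\ge1$. So, outside the case excluded in (c), these bounds imply the rates of [S]:

$$Q(t_i=m)=\begin{cases}O_p\big(N^{(m-T_k)/T}\big)&\text{if } m\in J_i\setminus\{T_k\},\\[2pt] O_p\big(\exp(-N^{\operatorname{dist}(m,J_i)/T})\big)&\text{if } m\notin J_i.\end{cases} \tag{2}$$

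They also give $Q(|t_i-T_k|<\varepsilon)\to1$ in probability, which is the unit mass at $T_k$ asserted in [S]. On the stamp grid this reads $Q(t_i=T_k)\to1$.

For the proof, call a label *pure for $k$* if its block lies in regime $k$. A segmentation assigns these labels to the interval $(a_k,b_k]$, where

$$a_k=t_{M_{k-1}},\qquad b_k=t_{M_k-1}\ \ (k\le K),\qquad b_{K+1}=T.$$

It assigns the junction label $M_k$ to $(b_k,a_{k+1}]$. Define the misalignment

$$\Delta(t)=\max_{1\le k\le K}\max\{T_k-b_k,\ a_{k+1}-T_k\}.$$

Since $b_k\le a_{k+1}$, we have $\Delta\ge0$, and both $b_k$ and $a_{k+1}$ lie within $\Delta$ of $T_k$. The plan is to show that the likelihood makes $\Delta$ small and leaves the remaining coordinates to the prior.

Let $g_i$ be the Gaussian with moment vector $\mathbb E\Phi(B_i)/\nu(B_i)$.

**Lemma 1.** *Uniformly over intervals, $\Phi(I)=\mathbb E\Phi(I)+O_p(\sqrt N)$. The moment vectors of $\hat g_i$ and $g_i$ differ by $O_p(N^{-1/2})$, and so do $\eta(\hat g_i)$ and $\eta(g_i)$. Moreover, $\eta(g_i)=O(1)$.*

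**Proof:** Each $\Phi(I)$ is a difference of two partial sums, so Kolmogorov's inequality applied coordinatewise gives the first claim. Dividing by $\nu(B_i)\ge cN$ gives the claim on moment vectors. The moment vector of $g_i$ lies in the convex hull of those of $f_1,\dots,f_{K+1}$. The covariance is positive definite on this compact set, so $\eta$ is bounded and Lipschitz on a neighborhood of it. □

**Theorem 2.** *There are a constant $c_*>0$ and random variables $0\le X_N=O_p(1)$ such that, for every segmentation $t$,*
$$q(t)\le\exp\big(X_N\sqrt N-c_*N\Delta(t)\big).$$

**Proof:** Charge the cost $\mathrm{KL}(f_k\|g_i)\ge0$ to each observation of regime $k$ that receives label $i$, and let $H(t)$ be the total cost. By Lemma 1, uniformly in $t$,

$$L(t)=\sum_i\eta(g_i)\cdot\mathbb E\Phi(t_{i-1},t_i]+O_p(\sqrt N)=L_0-H(t)+O_p(\sqrt N), \tag{3}$$

where $L_0$ is the expected log-likelihood of the true model. I claim that

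$$cN\Delta-C\sqrt N\le H\le CN\Delta+C\sqrt N. \tag{4}$$

The costs are bounded, and $g_i=f_k$ when $i$ is pure for $k$. So only observations within $\Delta$ of a true change point cost anything, and A2 gives the upper bound.

For the lower bound, the moment vector of $g_{M_k}$ is a convex combination of those of $f_k$ and $f_{k+1}$. By A2 and A3, both weights stay away from zero. By compactness, an observation therefore costs at least $c$ if it receives the label of an adjacent junction or a pure label of an adjacent regime.

Suppose $\Delta>0$, and let $d$ be the smaller of $\Delta$ and the shortest regime length. Since $\Delta\le T$, we have $d\ge c\Delta$. One of two mirror-image cases holds.

1. Some $b_k\le T_k-d$. Take the largest such $k$. Then $k\le K$ and $b_{k+1}>T_{k+1}-d\ge T_k$. Hence the part $(T_k-d,T_k]$ of regime $k$ lies in $(b_k,b_{k+1}]$, where every label is $M_k$ or pure for $k+1$.
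2. Some $a_{k+1}\ge T_k+d$. Take the smallest such $k$. Then $k\ge1$ and $a_k<T_{k-1}+d\le T_k$. Hence the part $(T_k,T_k+d]$ of regime $k+1$ lies in $(a_k,a_{k+1}]$, where every label is $M_k$ or pure for $k$.

In either case, every observation in an interval of length $d$ costs at least $c$. Now A2 completes the proof of (4).

To bound $Z$ from below, consider the segmentations with $t_i\in[T_k-T/N,T_k]$ whenever $M_{k-1}<i\le M_k$. Each of these windows has $\lambda$-mass at least $1/(N+1)$, and ordering the coordinates within the windows loses at most a factor $M!$. On this set, $\Delta\le T/N$ and the prior weight is at least $1$. Thus (3) and (4) give $\ln Z\ge L_0-O_p(\sqrt N)$.

The prior weight is at most $N^M$ everywhere. Substituting these bounds into (1) proves the theorem. □

Put $\delta=(X_N+1)/(c_*\sqrt N)=O_p(N^{-1/2})$. Since $\lambda$ is a probability measure, Theorem 2 gives

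$$Q(\Delta>\delta)\le e^{-\sqrt N}. \tag{5}$$

Now fix $k$. Let $x_1\le\dots\le x_r$ be the coordinates that separate consecutive pure labels for $k$, so that $x_j=t_{M_{k-1}+j}$. They range over $[a_k,b_k]$, and $\Delta$ does not depend on them. Given all the other coordinates, let $Q'$ be their conditional law under $Q$. Let $P$ be their conditional law under the prior weight alone.

**Theorem 3.** *There is $Y_N=O_p(1)$ such that $e^{-Y_N}P\le Q'\le e^{Y_N}P$ for all values of the other coordinates with $\Delta\le\delta$.*

**Proof:** When $\Delta\le\delta$, A2 shows that $(a_k,b_k]$ contains only $O_p(\sqrt N)$ observations from outside regime $k$. So Lemma 1 gives, uniformly over its subintervals $I$,

$$\Phi(I)=\nu(I)\,\mathbb E_{f_k}\phi+O_p(\sqrt N).$$

If $i$ is pure for $k$, then $\eta(\hat g_i)-\eta(f_k)=O_p(N^{-1/2})$, and therefore

$$\big(\eta(\hat g_i)-\eta(f_k)\big)\cdot\Phi(I)=-\nu(I)\,\mathrm{KL}(f_k\|\hat g_i)+O_p(1)=O_p(1). \tag{6}$$

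The last step uses $\mathrm{KL}(f_k\|\hat g_i)=O_p(1/N)$. This holds because the divergence is smooth in the moments of $\hat g_i$, and its value and gradient vanish at $f_k$.

Sum (6) over the pure labels, with $I=(t_{i-1},t_i]$. The part of $L$ that involves $x$ then equals $\eta(f_k)\cdot\Phi(a_k,b_k]+O_p(1)$, uniformly. The first term does not depend on $x$, so it cancels on normalization. □

**Proof of Theorem 1:** A junction coordinate equals $a_{k+1}$, and a non-junction coordinate lies in $[a_k,b_k]$. Hence $\operatorname{dist}(t_i,J_i)\le\Delta$. By Theorem 2,

$$Q(\Delta\ge\varepsilon)=O_p(e^{-c_*\varepsilon N/2}).$$

This proves (a). It also proves (b) for the coordinate $b_k=t_{M_k-1}$, because $b_k\le m$ forces $\Delta\ge T_k-m$.

Only the coordinates $x_j$ remain. By (5) and Theorem 3, it suffices to prove their bounds under $P$, uniformly over $\Delta\le\delta$. Put

$$w(x)=N^{(x-b_k)/T},\qquad h=1/\ln N,\qquad \sigma=\lambda[0,h]\ge c/\ln N.$$

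On ordered vectors in $[a_k,b_k]^r$, the density of $P$ is proportional to $\prod_jw(x_j)$, except that the factor $w(x_r)$ is absent when $k=K+1$.

Every interval of length $h$ has $\lambda$-mass at most $\sigma$. Covering $[0,z]$ by such intervals from the right gives

$$\int_{[0,z]}w\,d\lambda\le\sigma w(z)\sum_{n\ge0}e^{-n/T}=C\sigma w(z). \tag{7}$$

With probability tending to one, $2\delta+h<T_k-T_{k-1}$, so $[b_k-h,b_k]\subseteq[a_k,b_k]$. This window has mass $\sigma$, because $b_k$ is a candidate location, and $w\ge e^{-1/T}$ on it. The normalizing constant of $P$ is thus at least $e^{-r/T}\sigma^r/r!$. For upper bounds on the numerator, we may drop the ordering.

For (b), the event $x_j\le m$ forces $x_1,\dots,x_j\le m$. Apply (7) with $z=m$ to these coordinates and with $z=b_k$ to the others. The powers of $\sigma$ cancel, leaving

$$P(x_j\le m)\le Cw(m)^j\le CN^{j\delta/T}N^{j(m-T_k)/T}.$$

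Since $N^{j\delta/T}\to1$ in probability, (b) follows.

For (c), we have $b_k=T$ and $r\ge2$. Bound the integral over $x_1\le m$ by $C\sigma w(m)$, each of those over $x_2,\dots,x_{r-1}$ by $C\sigma$, and that over $x_r$ by $1$. Then

$$P(x_j\le m)\le P(x_1\le m)\le Cw(m)/\sigma\le Cw(m)\ln N.$$

Requiring also $x_j=m$ multiplies the bound for the $j$th integral by at most $C\lambda\{m\}/\sigma$. Hence $P(x_j=m)\le Cw(m)\lambda\{m\}/\sigma^2$. Finally, $\lambda\{m\}/\sigma^2$ is bounded: on the stamp grid $\sigma=1/(T+1)$, and otherwise $\lambda\{m\}\le1/N$. □

## D Remarks on the Settings

Nothing in this section is used in the proof above.

### D.1 The Sampling Assumption

In [S], A2 requires $N$ observations in total and $O(N^{|I|/T})$ in every interval $I$. Applied to the two halves of $[0,T]$, it gives $N=O(\sqrt N)$. The literal theorem is therefore vacuous.

The corrected A2 keeps two features of the original. Fixed intervals of equal length contain comparable numbers of observations, which by additivity forces those numbers to be of order $N$. Also, the lower bound $\nu(I)\ge cN^{|I|/T}$ holds for each fixed nondegenerate $I$.

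That lower bound alone would not suffice. Take $D=K=1$, $T=8$, $T_1=5$, $M=4$ and the stamp grid. Space $\lceil\sqrt N\rceil$ observations evenly in $B_1=(0,2]$, and the rest evenly in $(2,8]$. The lower bound holds, but $\mathrm{KL}(f_1\|\hat g_1)$ now has exact order $N^{-1/2}$ in probability. By the calculation in (6), moving $t_1$ from $2$ to $5$ multiplies (1) by

$$N^{3/8}\exp\big\{-\nu(2,5]\,\mathrm{KL}(f_1\|\hat g_1)+O_p(N^{1/4})\big\},$$

which tends to zero in probability. Thus $Q(t_1=T_1)\to0$.

### D.2 The Transition Weights

I have kept the weights $N^{(m-T)/T}$ used in [S]. Each row is constant on its support, but it is normalized only relative to the original count in A2. This causes no difficulty in (1), where $Z$ normalizes the whole law.

Part (a) uses only that the prior weight lies between two fixed powers of $N$. The polynomial rates depend on the particular formula, since by Theorem 3 the coordinates $x_j$ follow the prior up to a factor bounded in probability.

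### D.3 Probabilities and Densities

On the continuous timeline, (2) cannot be a uniform bound on a probability density, because its right side integrates to $O_p(1/\ln N)$. This is why Theorem 1 gives tail probabilities. They are meaningful on all three candidate sets, and they dominate point masses.

### D.4 The Excluded Case

Suppose the last regime has exactly one non-junction index, namely $M-1$. This coordinate does not occur in the prior weight, so $P$ is uniform on the candidates in $[a_{K+1},T]$. On the stamp grid, $\Delta\le\delta<1$ forces $a_{K+1}=T_K$. By (5) and Theorem 3, with probability tending to one,

$$Q(t_{M-1}=m)\ge\frac{e^{-Y_N}(1-e^{-\sqrt N})}{T+1}\qquad\text{for every integer } m\in[T_K,T].$$

So this coordinate does not concentrate at $T$, and the exclusion in (c) is necessary.

## References

- [S] The source manuscript on variational change point detection, Appendices A–D; in particular Appendix B, "Normal Mean-Variance Shift Model", and Appendix C, "Proof of Theorem 1".
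- D. Berlind, L. Cappello and O. H. Madrid Padilla (2025). A Bayesian framework for change-point detection with uncertainty quantification. arXiv:2507.01558.
- E. Gassiat and J. Rousseau (2014). About the posterior distribution in hidden Markov models with unknown number of states. *Bernoulli* 20, 2039–2075.
- M. Lavielle (1999). Detection of multiple changes in a sequence of dependent variables. *Stochastic Processes and their Applications* 83, 79–102.
- M. Lavielle and E. Moulines (2000). Least-squares estimation of an unknown number of shifts in a time series. *Journal of Time Series Analysis* 21, 33–59.
- J. Rousseau and K. Mengersen (2011). Asymptotic behaviour of the posterior distribution in overfitted mixture models. *Journal of the Royal Statistical Society, Series B* 73, 689–710.
- L. Schwartz (1965). On Bayes procedures. *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete* 4, 10–26.
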